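# Harnessing Reciprocity: Learning to Control $J$ Interacting Subgroups from Polylogarithmically Many Rounds of Decomposed Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy for a heterogeneous population must be learned from few trials, although there are many subgroups and the outcome of each depends on the treatment of all. Decomposed feedback, which reports one noisy outcome per subgroup, is known to reduce posterior variance. We show that it reduces the number of trials exponentially when interactions are *reciprocal*, as physical contacts are. We introduce *reciprocal regression*, which learns any reciprocal linear system with $J$ subgroups of comparable size and bounded total influence. It predicts the outcome of every policy to average error $\epsilon$ after $\epsilon^{-4}\,\mathrm{polylog}(J/\epsilon)$ rounds, and the exponent $4$ is optimal. No sparsity or low rank is assumed. We extend the method to the multi-group SIR epidemic with an unknown contact matrix, where $\mathrm{poly}(\log J,1/\epsilon)$ seasons suffice to find a globally $\epsilon$-optimal vaccination policy, even at the epidemic threshold. In contrast, $\Omega(J/\log J)$ seasons are necessary if only total infections are observed, if reciprocity is dropped, or if the trials are fixed in advance.

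**Keywords:** Decomposed feedback · Reciprocal regression · Network interference · SIR model

## 1 Introduction

A health authority that allocates flu vaccine gets one trial per season. Its population, split by age, place and occupation, has a large number $J$ of subgroups, and infections in each depend on vaccination in all the others. A policy has $J$ coordinates, and the contact matrix has on the order of $J^2$ unknown entries. The number of trials is far smaller than either.

Wang, Wilder, Suen, Dilkina and Tambe [19] proposed to use *decomposed feedback* in such problems: the learner sees the outcome of every subgroup as well as the total. They give each subgroup its own Gaussian process (GP) on the full policy space and prove that this never increases the posterior variance. They then derive a no-regret algorithm, D-GPUCB, which lowers regret by 10–20% in their experiments. One of these uses a flu model with five age groups.

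Their theorems leave open how much decomposed feedback can save. They also give no useful bound when there are fewer rounds than subgroups. The regret bound depends on the information gain [16] of each component, and even for a linear kernel this grows linearly until the number of rounds is of order $J$.

In this paper we show that the saving is exponential in the multi-group flu model. The reason is a property that is lost when components are modeled separately. Contacts are reciprocal, so the subgroups that *respond* to a hidden pattern of interaction are also the ones that *drive* it. A random policy has correlation about $J^{-1/2}$ with a large hidden community, and its effect is buried in noise. Feeding the observed outcomes back as the next policy amplifies that correlation geometrically.

The difficulty is that treatments are bounded and the noise is as large as the treatments. A small, tightly connected cluster reaches the treatment limit long before a large one becomes visible. There may also be polynomially many clusters, so they cannot be removed one at a time.

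Our first contribution is an algorithm that overcomes this difficulty for every reciprocal linear system (Theorem 1), with the optimal dependence on accuracy up to logarithms (Theorem 2). Second, we extend it to the nonlinear SIR model (Theorem 3). Third, we obtain regret bounds that are polylogarithmic in $J$ for every known Lipschitz objective (Corollary 1). Finally, we prove that decomposed feedback, reciprocity and adaptivity are each necessary (Theorem 4).

### 1.1 Additional Related Works

Observing inner outcomes is also the basis of composite Bayesian optimization [4]. The closest bandit literature concerns unknown network interference. Agarwal et al. [1] assume that each unit has few neighbors. Wang, Bastani, Bastani and Ren [20] give nearly matching regret bounds for row-sparse linear effects, and Gleich et al. [11] learn the network explicitly. Our networks may be dense, so that individual edges cannot be recovered within our budget.

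The linear problem is one of learning a matrix from matrix–vector products [2,17]. Those two papers already observe that access to the transpose can matter greatly. Polylogarithmically many products suffice to find a spanning forest [5], and to approximate a graph Laplacian spectrally through the framework of Jambulapati et al. [14]. These methods use exact or very accurate products. Ours allows signed matrices, and noise in every coordinate comparable to the largest entry of the query.

Several ideas in our proofs are borrowed. Noisy power iteration is analyzed in [12] and used for low-rank bandits in [13]. Repeatedly finding and correcting an error in cut norm goes back to Frieze and Kannan [9], and our potential is that of the $p$-norm algorithms [10]. The information recursion in our logarithmic lower bound is in the spirit of [15].

In epidemiology, Wallinga et al. [18] use reciprocity to infer marginal intervention priorities from incidence data. Our guarantee is global and covers all policies at once. Bollobás et al. [7] study the continuity of giant components in the cut metric. We need a quantitative statement of this type, which we prove with the Brezis–Oswald argument [8].

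## 2 Preliminaries

### 2.1 Weights and Reciprocity

Subgroup $j\in[J]$ has a known weight $\pi_j>0$, with $\sum_j\pi_j=1$. Let $\pi_*=\min_j\pi_j$ and $\pi(U)=\sum_{j\in U}\pi_j$. Our bounds depend on $J$ only through $\log(1/\pi_*)$, which is $O(\log J)$ when the weights are within a polynomial factor of each other.

We write $\langle u,w\rangle=\sum_j\pi_ju_jw_j$ and $\|u\|_p^p=\sum_j\pi_j|u_j|^p$. The *unweighted* $\ell_p$ norm of row $j$ of a matrix $A$ is $|A_j|_p$. The operator norm $\|A\|$ and the adjoint $A^*$ refer to the weighted inner product. The matrix $D_U$ sets the coordinates outside $U$ to zero. Products, functions and inequalities of vectors are coordinatewise.

A matrix is *reciprocal* if $\pi_jA_{jk}=\pi_kA_{kj}$ for all $j,k$, that is, if $A=A^*$. In that case $\|A\|\le\max_j|A_j|_1$.

### 2.2 Cut Norm

We use the following form of the cut norm:
$$\|A\|_\square=\max_{\|w\|_\infty\le1}\|Aw\|_1=\max_{\|u\|_\infty,\|w\|_\infty\le1}\langle u,Aw\rangle .$$
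It is at most $\|A\|$.

## 3 Decomposition

### 3.1 Reciprocal Decomposition

A policy is a vector $x\in[0,1]^J$, and its outcome is $f(x)=(f_1(x),\dots,f_J(x))$. We consider two models.

**Definition 1 (Reciprocal Linear System).** $f(x)=Ax$, where $A$ is an unknown reciprocal matrix with $|A_j|_1\le1$ for all $j$.

Up to scaling, this includes network equilibria $f=x+Wf$ in which $W$ is reciprocal with absolute row sums bounded below $1$.

**Definition 2 (Reciprocal SIR System).** $f(x)$ is the solution $y\in[0,1]^J$ of
$$y=(1-x)\,\phi(Ry+\iota),\qquad \phi(\lambda)=1-e^{-\lambda}.\tag{1}$$
Here $R$ is an unknown nonnegative reciprocal matrix with row sums at most a known $\rho$, and $\iota\in(0,1]^J$ is unknown.

Equation (1) is the final-size relation of the multi-group SIR model (see, e.g., [3]). The fraction of group $j$ that is immunized is $x_j$, and the fraction eventually infected is $y_j$. The vector $\iota$ is the exposure to imported cases and may be arbitrarily small. Lemma 2 shows that the solution exists and is unique.

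Reciprocity is natural in this model. If groups have sizes $n_j$ and per-person contact rates $c_{jk}$, counting contacts from both sides gives $n_jc_{jk}=n_kc_{kj}$. With known susceptibilities $a_j$ and infectious periods $d_j$, the matrix $R_{jk}=a_jc_{jk}d_k$ is reciprocal for $\pi_j\propto n_jd_j/a_j$.

### 3.2 Bandit Problem with Decomposed Feedback

The feasible policies form a known set $\mathcal X$ with $[0,b]^J\subseteq\mathcal X\subseteq[0,1]^J$ for some $b>0$. A budget constraint is the main example. In round $t$ the learner picks $x_t\in\mathcal X$. Under *decomposed feedback* it observes $y_t=f(x_t)+\xi_t$, where the entries of the $\xi_t$ are independent $N(0,\sigma^2)$ and $\sigma>0$ is known. Under *aggregate feedback* it observes only $\langle\mathbf 1,y_t\rangle$.

The loss is $F(x)=g(x,f(x))$ for a known $g:\mathcal X\times[-1,1]^J\to[-1,1]$ with
$$|g(x,y)-g(x,\tilde y)|\le\|y-\tilde y\|_1 .$$
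This allows total infections, sums $\sum_j\pi_jg_j(x)f_j(x)$ with $|g_j|\le1$, and nonlinear compositions like those in [19].

## 4 Problem Statement

### 4.1 Regression: Predicting Every Policy

We say that the learner *$\epsilon$-learns* the system if, with probability at least $1-\delta$, it returns $\hat f:[0,1]^J\to[-1,1]^J$ such that
$$\sup_{x\in[0,1]^J}\|\hat f(x)-f(x)\|_1\le\epsilon .$$
The supremum is essential, because good policies typically look very different from random ones. Throughout, $\epsilon,\delta\in(0,1/2)$.

### 4.2 Bandit Problem: Finding a Good Policy

The excess loss of $x$ is $F(x)-\inf_{\mathcal X}F$. The regret $\mathrm{Reg}_T$ is the sum of the excess losses of $x_1,\dots,x_T$.

The notation $\tilde O$ hides a fixed power of $\log\frac1{\pi_*\epsilon\delta}$, or of $\log(T/\pi_*)$ in regret bounds. It also hides constants depending on $\sigma$, $b$, $\rho$ and, where it appears, $\iota_0$.

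## 5 Reciprocal Regression

A *query* at $u\in[-1,1]^J$ returns $Au$ plus independent Gaussian noise of known, equal variance in each coordinate. In this section $\sigma^2$ denotes that variance. Under Definition 1 a query costs two rounds: play $bu_+$ and $bu_-$, subtract, and divide by $b$.

For a large absolute constant $C_0$, set
$$L=\Big\lceil C_0\log\frac1{\pi_*\epsilon\delta}\Big\rceil,\qquad \eta_i=\frac{2^i\epsilon}{17Q},\qquad \alpha=\frac{\eta_0}{2L},$$
where $Q=O(\log(1/\epsilon))$ is the least positive integer with $2^Q\epsilon\ge34Q$. For use in Section 6 we allow a slight failure of reciprocity, and work with the compact convex set
$$\mathcal A_\alpha=\{B:\ \max_j|B_j|_1\le1,\ \|B\|\le2,\ \|B-B^*\|\le\alpha\}.$$

The learner keeps a set $\mathcal C\subseteq\mathcal A_\alpha$ of matrices consistent with the data, which it updates by the following routine.

> **Measure$(w,\eta)$.** Abort if $\|w\|_\infty>\sqrt L$. Otherwise query $w/\sqrt L$ a total of $\lceil4\sigma^2L^2/\eta^2\rceil$ times, and let $y$ be $\sqrt L$ times the average answer. Add the constraint $\|Bw-y\|_\infty\le\eta/2$ to $\mathcal C$, and return $y$.

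Algorithm 1 runs power iteration on the error $A-\hat A$ of the current estimate. A subgroup that shows a large prediction error is left out of all later steps of the iteration, which keeps the queries bounded. Every stage restarts with fresh randomness, so its runs are Gaussian given the earlier deletions.

> **Algorithm 1: Probe$(\hat A,\eta)$**
>
> 1. Set $U_0=[J]$.
> 2. For stage $t=1,\dots,L$:
>    - Perform $L$ independent runs. A run draws $r_0\sim N(0,\mathrm{Id})$ and, for $i=1,\dots,t$, computes $w_{i-1}=D_{U_{i-1}}r_{i-1}$ and $r_i=\big(\mathrm{Measure}(w_{i-1},\eta)-\hat Aw_{i-1}\big)/\eta$.
>    - Let $U_t$ consist of those $j\in U_{t-1}$ with $|r_{t,j}|<1$ in all $L$ runs.
> 3. Return $U_L$.

> **Algorithm 2: Reciprocal Regression**
>
> Start with $\mathcal C=\mathcal A_\alpha$ and repeat the following phase, aborting if $\mathcal C$ is empty.
>
> 1. Let $\hat A$ minimize $\Psi(B)=\sum_j\pi_j|B_j|_q^2$ over $\mathcal C$, where $q=1+1/L$.
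> 2. For $i=0,\dots,Q-1$, let $U^{(i)}=\mathrm{Probe}(\hat A,\eta_i)$.
> 3. If $\pi([J]\setminus U^{(i)})\le4^{-i}$ for all $i$, return $\hat A$.

The error matrix is signed, so deleting subgroups might conceivably cause cancellations that hide an error among the remaining ones. The next lemma shows that reciprocity rules this out. Proofs are deferred to the Appendix.

**Lemma 1.** *Let $\|E-E^*\|\le\beta$, let $U_0\supseteq\dots\supseteq U_L$, and write $D_t=D_{U_t}$. Then*
$$\|D_LED_L\|\le\|D_LED_{L-1}E\cdots D_1ED_0\|^{1/L}+L\beta .$$

Each subgroup therefore contributes in one of two ways. If it is deleted, its row of $\hat A$ must change. If it survives, it belongs to a set on which $\hat A$ is already accurate.

**Proposition 1.** *Every execution of Algorithm 2 has at most $1+16L^2/\eta_0^2$ phases.*

**Proposition 2.** *Let $A\in\mathcal A_\alpha$. With probability at least $1-\delta$, Algorithm 2 does not abort, and every call $\mathrm{Probe}(\hat A,\eta)$ returns a set $U$ with $\|D_U(A-\hat A)D_U\|\le3\eta$.*

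**Theorem 1.** *Let $A\in\mathcal A_\alpha$. Algorithm 2 makes*
$$O\big(L^5Q^3\epsilon^{-2}+\sigma^2L^7Q^4\epsilon^{-4}\big)$$
*queries, and with probability at least $1-\delta$ it returns $\hat A$ with $\|A-\hat A\|_\square\le\epsilon$. In particular, every reciprocal linear system is $\epsilon$-learned in $\tilde O(\epsilon^{-4})$ rounds.*

No bound that is polylogarithmic in $J$ can have a smaller power of $1/\epsilon$.

**Theorem 2.** *Let the weights be uniform, $\sigma=1$ and $J\ge8\sqrt T$. For every learner making $T\ge1$ queries, some $A$ as in Definition 1 has $\mathbb E\|A-\hat A\|_\square\ge T^{-1/4}/23$.*

## 6 Reciprocal Regression for Flu Prevention

### 6.1 Learning an SIR System

The SIR system is nonlinear, but its Jacobian $\nabla f(0)$ is reciprocal up to a diagonal factor that depends only on the observable vector $f(0)$. We estimate that factor and apply Algorithm 2 to the rescaled Jacobian. Near the epidemic threshold the system is badly conditioned, so we perturb only subgroups whose infection rate exceeds a cutoff $\tau$.

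Below, $\epsilon'$ is an accuracy parameter, and $\alpha$ is the tolerance of Section 5 for $(\epsilon',\delta/3)$. We set $\gamma=c\alpha\tau$ for a small constant $c=c(\rho)\le1$. The values of $\tau$ and $\epsilon'$ are given in Appendix C.

> **Algorithm 3: SIR Regression**
>
> 1. Play $x=0$ for $\lceil2\sigma^2\gamma^{-2}\log(6J/\delta)\rceil$ rounds. Let $\hat z$ be the average outcome clipped to $[0,1]^J$, and let $G=\{j:\hat z_j\ge2\tau\}$.
> 2. Run Algorithm 2 with parameters $(\epsilon',\delta/3)$ to get an estimate $\hat A$ of
> $$A=-\tfrac\tau4D_G\operatorname{diag}(\hat z)\,\nabla f(0)\operatorname{diag}(1-\hat z)D_G.\tag{2}$$
> Answer its queries by numerical differentiation (Lemma 4).
> 3. Return the outcome map $\tilde f$ of any system in the model class with $\|\tilde f(0)-\hat z\|_\infty\le\gamma$ and $\|\tilde A-\hat A\|_\square\le\epsilon'$. Here $\tilde A$ is (2) with $\tilde f$ in place of $f$.

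Although the experiments are local, they determine the outcome of every policy.

**Theorem 3.** *With suitable $\tau$ and $\epsilon'$, Algorithm 3 uses only policies in $[0,b]^J$ and $\epsilon$-learns*

*(a) every reciprocal SIR system in $\tilde O(\epsilon^{-18})$ rounds;*

*(b) every reciprocal SIR system with $\min_j\iota_j\ge\iota_0$, for a known constant $\iota_0>0$, in $\tilde O(\epsilon^{-4})$ rounds.*

Part (a) requires no connectivity, no lower bound on imports, and no distance from the epidemic threshold.

### 6.2 No-Regret Property

**Corollary 1.** *In the number of rounds given by Theorem 1 or Theorem 3, the learner finds a policy of excess loss at most $3\epsilon$ with probability at least $1-\delta$. It can achieve $\mathbb E\,\mathrm{Reg}_T=\tilde O(T^{4/5})$ for linear systems and in case (b), and $\tilde O(T^{18/19})$ in case (a).*

*Proof.* Minimize $g(x,\hat f(x))$ over $\mathcal X$ to within $\epsilon$. This function is uniformly within $\epsilon$ of $F$, which gives the first claim. If learning takes $N$ rounds and the resulting policy is played afterwards, the expected regret is at most $2N+3\epsilon T+2\delta T$. Take $\delta=1/T$ and $\epsilon=T^{-1/5}$ or $T^{-1/19}$. Bounded $T$ is absorbed in the constant. ∎

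## 7 Comparison between Aggregate and Decomposed Feedback

We now fix one vaccination problem. Take Definition 2 with uniform weights, $\rho=8$, $\iota_j=10^{-4}$ and $\sigma=1$. There is vaccine for half the population, so $\mathcal X=\{x\in[0,1]^J:\langle\mathbf 1,x\rangle\le1/2\}$. The loss is the infected fraction $\langle\mathbf 1,f(x)\rangle$. A learner *succeeds* if its final policy has expected excess loss at most $0.01$ for every admissible $R$.

**Theorem 4.** *There are absolute constants $c,C>0$ such that the following hold for all large $J$.*

*(i) With decomposed feedback, $(\log J)^C$ rounds suffice to succeed, and $c\log J$ are necessary.*

*(ii) With aggregate feedback, $cJ/\log J$ rounds are necessary.*

*(iii) With decomposed feedback, $cJ/\log J$ rounds are necessary if $R$ may be any nonnegative matrix with row and column sums at most $8$.*

*(iv) With decomposed feedback and reciprocal $R$, $cJ$ rounds are necessary if the trial policies are chosen in advance.*

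### 7.1 Discussion

Parts (i) and (ii) compare optimal learners on the same systems with the same noise. The only difference is whether the subgroup counts are added up before the learner sees them. Part (iii) shows that the gain depends on a relation *between* subgroups, and that bounding the influence of each one is not enough.

The results concern the number of rounds as $J$ grows, and the constants and logarithmic powers are too large for direct use. We do not know the optimal power of $\log J$. We do not claim that the exponent $18$ or the regret exponents are optimal. Algorithm 2 solves one convex program per phase, but we make no efficiency claim for the last step of Algorithm 3 or for minimizing a general loss.

## 8 Conclusions

Decomposed feedback can reduce the number of trials needed to control a heterogeneous population from at least nearly linear to polylogarithmic in the number of subgroups. The polylogarithmic bound holds for every reciprocal linear system and every reciprocal multi-group SIR epidemic with bounded total influence. The gain comes from using the outcomes of the subgroups to design the next experiment, and no fixed design achieves it.

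# Appendix

## A Proof of Theorem 1

*Proof of Lemma 1.* Let $P=D_LED_{L-1}\cdots ED_0$ and $\mu=\|D_LED_L\|$. We may assume $\mu>L\beta$. Choose a unit vector $v_L$ supported on $U_L$ with $\|D_LE^*v_L\|_2=\mu$, and set $v_{t-1}=D_{t-1}E^*v_t$. Then $v_0=P^*v_L$ and $\|v_{L-1}\|_2\ge\mu$.

For $1\le t<L$, the vector $v_{t+1}$ is supported on $U_{t+1}\subseteq U_{t-1}$, so $\langle E^*v_t,v_{t+1}\rangle=\langle v_{t-1},v_{t+1}\rangle$. Hence
$$\|v_t\|_2^2=\langle Ev_t,v_{t+1}\rangle\le\|v_{t-1}\|_2\|v_{t+1}\|_2+\beta\|v_t\|_2\|v_{t+1}\|_2 .$$
By downward induction, no $v_t$ vanishes and
$$\frac{\|v_{t-1}\|_2}{\|v_t\|_2}\ge\frac{\|v_t\|_2}{\|v_{t+1}\|_2}-\beta\ge\mu-(L-t)\beta .$$
Multiplying the $L$ ratios gives $\|P\|\ge(\mu-L\beta)^L$. ∎

*Proof of Proposition 1.* For $1<q\le2$, the function $\frac12|\cdot|_q^2$ is $(q-1)$-strongly convex with respect to $|\cdot|_q$ [6]. Let $\hat A$ and $B$ be the minimizers in consecutive phases. The set $\mathcal C$ is convex and only shrinks, so
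$$\Psi(B)-\Psi(\hat A)\ge\frac1L\sum_j\pi_j|B_j-\hat A_j|_q^2\ge\frac1{4L}\sum_j\pi_j|B_j-\hat A_j|_1^2 .$$
The last step uses $|a|_1\le J^{1/L}|a|_q\le2|a|_q$.

Since the earlier phase did not return, some $i$ has $\pi([J]\setminus U^{(i)})>4^{-i}$. For each $j\notin U^{(i)}$ there is a measurement $(w,y)$ with
$$\|w\|_\infty\le\sqrt L,\qquad |(y-\hat Aw)_j|\ge\eta_i,\qquad |(y-Bw)_j|\le\eta_i/2 .$$
Thus $|B_j-\hat A_j|_1\ge\eta_i/(2\sqrt L)$, and $\Psi$ increases by at least $4^{-i}\eta_i^2/(16L^2)=\eta_0^2/(16L^2)$. The claim follows because $0\le\Psi\le1$ on $\mathcal A_\alpha$. ∎

*Proof of Proposition 2.* Fix a probe and write $E=A-\hat A$. Given the history before stage $t$, a run without the abort rule satisfies
$$r_i=(ED_{U_{i-1}}r_{i-1}+\zeta_i)/\eta ,\tag{3}$$
where the $\zeta_i$ have independent centered Gaussian entries of variance at most $\eta^2/(4L)$. So $r_i$ is a centered Gaussian vector, and its covariance depends on the sets only through $U_0,\dots,U_{i-1}$. Let $s_{i,j}^2$ be the variance of its $j$th entry.

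Say that stage $t$ *fails* if one of the following happens:

- some input $w_i$ has $\|w_i\|_\infty>\sqrt L$;
- some $\|\zeta_i\|_\infty>\eta/2$;
- some $j\in U_t$ has $s_{t,j}>1$.

Suppose no earlier stage has failed. Then every entry of every input in stage $t$ has variance at most $1$. The stage has at most $L^2$ measurements, so the first two events have total probability at most $4JL^2e^{-L/2}$. A coordinate with $s_{t,j}>1$ survives each run with probability at most $\Pr(|N(0,1)|<1)<e^{-1/3}$. The third event therefore has probability at most $Je^{-L/3}$.

By Proposition 1 there are $O(L^6\epsilon^{-2})$ stages in all. Some stage fails with probability $O(JL^8\epsilon^{-2}e^{-L/3})$, which is at most $\delta$ for large $C_0$.

Assume that none fails. Then $A$ stays in $\mathcal C$ and there is no abort. Fix the sets produced by a probe, and consider a fresh solution of (3) with $w_L=D_{U_L}r_L$. Its entries have variance at most $1$. Moreover $w_L$ is $\eta^{-L}Pr_0$ plus an independent centered vector, with $P$ as in the proof of Lemma 1. For any unit vector $v$,
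$$1\ge\mathbb E\|w_L\|_2^2\ge\operatorname{Var}\langle v,w_L\rangle\ge\eta^{-2L}\sum_j\pi_j^2(P^*v)_j^2\ge\eta^{-2L}\pi_*\|P^*v\|_2^2 .$$
Hence $\|P\|^{1/L}\le\eta\,\pi_*^{-1/(2L)}\le2\eta$. Lemma 1 with $\beta=2\alpha\le\eta/L$ completes the proof. ∎

*Proof of Theorem 1.* A phase makes at most $L^3\sum_{i<Q}(1+4\sigma^2L^2/\eta_i^2)$ queries. Multiplying by the bound of Proposition 1 gives the query count.

Work on the event of Proposition 2, and let $E=A-\hat A$ in the last phase. Put $V_i=\bigcap_{l=i}^{Q-1}U^{(l)}$ for $i<Q$, and $V_Q=[J]$. These sets increase with $i$ and satisfy
$$\|D_{V_i}ED_{V_i}\|\le3\eta_i,\qquad\pi([J]\setminus V_i)\le\tfrac43\,4^{-i}.$$
For $i=Q$ the first bound holds because $\|E\|\le4$ and $\eta_Q\ge2$.

Let $\|u\|_\infty,\|w\|_\infty\le1$, and write $u_i=D_{V_i}u$ and $w_i=D_{V_i}w$. Then
$$\langle u,Ew\rangle=\langle u_0,Ew_0\rangle+\sum_{i<Q}\Big(\langle u_{i+1}-u_i,Ew_{i+1}\rangle+\langle u_i,E(w_{i+1}-w_i)\rangle\Big).$$
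The vectors $u_i,u_{i+1},w_i,w_{i+1}$ are supported on $V_{i+1}$ and have $\|\cdot\|_2$ at most $1$. The two differences have norm at most $2^{1-i}/\sqrt3$. Therefore
$$\langle u,Ew\rangle\le3\eta_0+\sum_{i<Q}6\eta_{i+1}\frac{2^{1-i}}{\sqrt3}\le17Q\eta_0=\epsilon .\qquad∎$$

## B Proof of Theorem 2

Let $k=\lceil\sqrt{8T}\rceil\le4\sqrt T$. Cover at least half of the subgroups by disjoint blocks of size $2k$. On each block let
$$A=\frac1k\begin{pmatrix}0&\Theta\\ \Theta^\top&0\end{pmatrix},$$
where the $k\times k$ matrices $\Theta$ have independent uniform signs. Set all other entries to zero.

Flipping one sign changes two coordinates of the mean answer by at most $2/k$ each. The Kullback–Leibler (KL) divergence between the two transcripts is at most $4T/k^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Each sign is thus misestimated with probability at least $1/4$, and each nonzero entry has expected absolute error at least $1/(4k)$.

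By Cauchy–Schwarz, each covered row has $\mathbb E|A_j-\hat A_j|_2\ge1/(4\sqrt k)$. Averaging over uniform $w\in\{\pm1\}^J$ and using Khintchine's inequality gives
$$\mathbb E\|A-\hat A\|_\square\ge\frac1{\sqrt2}\sum_j\pi_j\,\mathbb E|A_j-\hat A_j|_2\ge\frac1{8\sqrt{2k}}\ge\frac{T^{-1/4}}{23}.\qquad∎$$

## C Proof of Theorem 3

In this section $C$ denotes constants that depend only on $\rho$. A tilde marks the quantities of a second reciprocal SIR system.

**Lemma 2 (Stability).** *Equation (1) has a unique solution, and $f(x)\le f(0)$. For a policy $x$, let $y=f(x)$, $\tilde y=\tilde f(x)$, $w=(y-\tilde y)_+$ and $\Delta=(R-\tilde R)y+\iota-\tilde\iota$. Then*
$$\|w\|_3^3\le2\langle w,\Delta\rangle,\qquad\langle\tilde\iota,w\rangle\le\|\Delta\|_1.\tag{4}$$

*Proof.* Iterating the monotone map in (1) from $\mathbf 1$ gives a solution that is nonincreasing in $x$. We prove (4) for arbitrary solutions, and uniqueness is then the case $\Delta=0$.

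Put $\nu=Ry+\iota$ and $\tilde\nu=\tilde R\tilde y+\tilde\iota$, so that
$$\nu-\tilde\nu\le\tilde Rw+\Delta.\tag{5}$$
Coordinates with $x_j=1$ have $y_j=\tilde y_j=0$ and can be omitted. All others have $\tilde y_j>0$. Reciprocity and the inequality $2w_jw_k\le w_j^2\tilde y_k/\tilde y_j+w_k^2\tilde y_j/\tilde y_k$ give
$$\langle w,\tilde Rw\rangle\le\langle w^2/\tilde y,\tilde R\tilde y\rangle\le\langle w,w\tilde\nu/\tilde y\rangle .$$
With (5), this yields $\langle w,\nu-\tilde\nu-w\tilde\nu/\tilde y\rangle\le\langle w,\Delta\rangle$.

Where $w_j>0$, let $p=\phi(\nu_j)$ and $\tilde p=\phi(\tilde\nu_j)$, so that $w_j\le p-\tilde p\le p$. The function $p\mapsto-\log(1-p)/p$ has derivative at least $1/2$. Hence
$$\nu_j-\tilde\nu_j-\frac{w_j\tilde\nu_j}{\tilde y_j}=p\Big(\frac{\nu_j}p-\frac{\tilde\nu_j}{\tilde p}\Big)\ge\frac{p(p-\tilde p)}2\ge\frac{w_j^2}2 ,$$
which proves the first inequality.

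Concavity of $\phi$ and (5) give $w\le(1-x)e^{-\tilde\nu}(\tilde Rw+|\Delta|)$. Multiplying by $e^{\tilde\nu}-1\ge\tilde\nu$ and summing,
$$\langle\tilde\nu,w\rangle\le\langle\tilde y,\tilde Rw+|\Delta|\rangle\le\langle\tilde\nu-\tilde\iota,w\rangle+\|\Delta\|_1 .$$
This is the second inequality. ∎

For the unvaccinated epidemic, write
$$z=f(0),\quad\lambda=Rz+\iota,\quad h=e^\lambda-1,\quad\kappa=h-\lambda,\quad K=\operatorname{diag}(e^\lambda)-R .$$
Then $0<z\le\lambda\le h\le e^{\rho+1}z$ and $Kz=\kappa+\iota>0$. So $\operatorname{diag}(e^{-\lambda})R$ has spectral radius below $1$. By the Neumann series, $K$ and its principal submatrices have nonnegative inverses. The matrix $S=K^{-1}$ is reciprocal, and
$$S\kappa\le z,\qquad\kappa\ge\cosh\lambda-1=hz/2.\tag{6}$$
Implicit differentiation of (1) gives $\nabla f(0)=-S\operatorname{diag}(h)$.

**Lemma 3 (Analytic Response).** *Let $v\in[0,1]^J$ be supported on $\{j:z_j\ge\tau\}$, where $0<\tau\le1$. Then $t\mapsto f(tv)-z$ extends holomorphically from $[0,\tau/16)$ to the disc $|t|<\tau/16$, where its entries have modulus at most $1/4$.*

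*Proof.* Substituting $y=z+d$ and $\mu=Rd$ turns (1) into $d=\Phi_t(d)$, where
$$\Phi_t(d)=-S\big[e^{-\mu}-1+\mu+tv(e^\lambda-e^{-\mu})\big].$$
Consider complex $d$ with $|d|\le z/4$, so that $|\mu|\le\lambda/4$. By (6), $|tv|h\le\kappa/8$. Comparing power series gives
$$|e^{-\mu}-1+\mu|\le\kappa/16,\qquad|e^\lambda-e^{-\mu}|\le5h/4 .$$
Thus $|\Phi_t(d)|\le\frac7{32}S\kappa\le z/4$.

In any direction bounded coordinatewise by $z$, the derivative of the bracket has modulus at most
$$\lambda(e^{\lambda/4}-1)+|tv|\lambda e^{\lambda/4}\le\kappa/2+|tv|h\le5\kappa/8 .$$
So $\Phi_t$ is a $5/8$-contraction in the norm $\|d/z\|_\infty$. Its iterates from $0$ are holomorphic in $t$ and converge uniformly. For $t\in[0,\tau/16)$ the limit is real, and $z+d$ is a positive solution of (1). By Lemma 2 it equals $f(tv)$. ∎

With probability at least $1-\delta/3$, Step 1 gives $\|\hat z-z\|_\infty\le\gamma$. We condition on such a $\hat z$. Note that $\gamma\le\min(\tau,\epsilon')$. Hence $z\ge\tau$ and $z/2\le\hat z\le2z$ on $G$, while $z\le3\tau$ on $H=[J]\setminus G$.

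Define the reciprocal matrix
$$M=\tfrac\tau4D_G\operatorname{diag}(\hat z)\,S\operatorname{diag}(\hat z)D_G .$$
By (6), $SD_Gh\le2z/\tau$, so the nonnegative matrices $M$ and $A$ have row sums at most $1$. The matrix $A$ is obtained from $M$ by multiplying column $j\in G$ by
$$\frac{z_j}{\hat z_j}\cdot\frac{1-\hat z_j}{1-z_j},$$
which is within $C\gamma/\tau$ of $1$. For small $c$ we get
$$\|A-M\|\le\alpha/2,\qquad A\in\mathcal A_\alpha.\tag{7}$$

**Lemma 4 (Answering Queries).** *Step 2 can be carried out with $\tilde O(\epsilon'^{-4})$ policies from $[0,b]^J$, so that $\|\hat A-A\|_\square\le\epsilon'$ with probability at least $1-2\delta/3$.*

*Proof.* Let $t_*=b\tau/64$, and let $t_0,\dots,t_n$ be the extreme points of the degree-$n$ Chebyshev polynomial on $[0,t_*]$. Lagrange interpolation gives weights $c_i$ such that $P'(0)=\sum_ic_iP(t_i)$ for every polynomial $P$ of degree at most $n$. The weights alternate in sign. Applying the formula to the Chebyshev polynomial shows that $\sum_i|c_i|=2n^2/t_*$.

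For $u\in[0,1]^J$, put $v=(1-\hat z)D_Gu$. Play $t_0v,\dots,t_nv$, observe $y_0,\dots,y_n$, and answer $-\frac\tau4\hat z\,D_G\sum_ic_iy_i$. By Lemma 3 and Cauchy's estimates, each $f_j(tv)$ is within $4^{-n}$ of its degree-$n$ Taylor polynomial on $[0,t_*]$. So the answer estimates each entry of $Au$ with bias at most $32n^24^{-n}/b$. Its noise entries are independent Gaussians with known standard deviations at most $32\sigma n^2/b$.

For signed $u$, subtract the answers for $u_+$ and $u_-$. Then add Gaussian noise to make every standard deviation exactly $\bar\sigma=64\sigma n^2/b$. The KL divergence from an unbiased query with noise level $\bar\sigma$ is at most $J16^{-n}/(2\sigma^2)$.

At this noise level Algorithm 2 makes $\tilde O(n^4\epsilon'^{-4})$ queries on every execution. By the chain rule and Pinsker's inequality, some $n=O(\log\frac1{\pi_*\epsilon'\delta})$ makes the real and unbiased transcripts $\delta/3$-close in total variation. Now apply Theorem 1 and (7). ∎

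On the event of Lemma 4, the true system passes the test in Step 3, so some system is returned. The bounds preceding Lemma 4 apply to it too, and hence $\|M-\tilde M\|_\square\le3\epsilon'$.

**Lemma 5 (Identification).** *For two systems that pass the test in Step 3, and all vectors with $|u|,|w|\le z$,*
$$|\langle u,(R-\tilde R)w\rangle|\le C\big(\epsilon'/\tau+\tau^2\pi(H)\big).$$

*Proof.* We have $\|z-\tilde z\|_\infty\le2\gamma$. Truncating $w$ so that $|w|\le\tilde z$ changes the left side by at most $C\gamma$, so assume this bound.

Let $\bar u$ equal $u$ on $G$ and $K_{HH}^{-1}R_{HG}u_G$ on $H$. Since $K_{HH}z_H\ge R_{HG}z_G$, we have $|\bar u|\le z$. The vector $a=K\bar u$ vanishes on $H$ and satisfies $|a|\le h+\lambda\le C\hat z$ on $G$. Define $\bar w$ and $\tilde a=\tilde K\bar w$ from $w$ in the same way, using the second system. By reciprocity,
$$\langle\bar u,(K-\tilde K)\bar w\rangle=\langle a,(\tilde S-S)\tilde a\rangle=\frac4\tau\Big\langle\frac a{\hat z},(\tilde M-M)\frac{\tilde a}{\hat z}\Big\rangle ,$$
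where the quotients are set to zero on $H$. The right side has modulus at most $C\epsilon'/\tau$. Also $|e^\lambda-e^{\tilde\lambda}|=e^{\lambda+\tilde\lambda}|z-\tilde z|\le C\gamma$. Therefore $|\langle\bar u,(R-\tilde R)\bar w\rangle|\le C\epsilon'/\tau$.

It remains to bound
$$\langle u-\bar u,(R-\tilde R)w\rangle+\langle(R-\tilde R)\bar u,w-\bar w\rangle .$$
The vectors $u-\bar u$ and $w-\bar w$ are supported on $H$, with entries of modulus at most $6\tau$. Any $v$ with $|v|\le\max(z,\tilde z)$ satisfies $|Rv|\le\lambda+2\rho\gamma\le C\tau$ on $H$, and likewise for $\tilde R$. Both terms thus have modulus at most $C\tau^2\pi(H)$. ∎

*Proof of Theorem 3.* Fix any policy $x$ and use the notation of Lemma 2. Since $\iota=\lambda-Rz$,
$$\Delta=(R-\tilde R)(y-z)+\big[\lambda-\tilde\lambda+\tilde R(\tilde z-z)\big].$$
The entries of the bracket have modulus at most $C\gamma$. Moreover $|y-z|\le z$ and $0\le w\le z$.

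(a) Set $\epsilon'=\tau^3$. Lemma 5 and (4) give $\|w\|_1^3\le\|w\|_3^3\le C\tau^2$. Exchanging the two systems bounds $(\tilde y-y)_+$ in the same way. So $\|y-\tilde y\|_1\le C\tau^{2/3}$, which is at most $\epsilon$ when $\tau$ is a small constant multiple of $\epsilon^{3/2}$. Step 1 takes $\tilde O(\tau^{-8})$ rounds, and Step 2 takes $\tilde O(\tau^{-12})=\tilde O(\epsilon^{-18})$.

(b) Restrict Step 3 to systems with $\tilde\iota\ge\iota_0$, and set $\tau=\phi(\iota_0)/3$. Then $z,\tilde z\ge3\tau$, so $H$ is empty. Lemma 5 with $u=3\tau\operatorname{sign}((R-\tilde R)(y-z))$ gives $\|\Delta\|_1\le C\epsilon'/\tau^2$. By the second inequality in (4) and symmetry, $\|y-\tilde y\|_1\le C\epsilon'/(\iota_0\tau^2)$. Taking $\epsilon'$ to be a small constant multiple of $\epsilon$ gives $\tilde O(\epsilon^{-4})$ rounds. ∎

## D Proof of Theorem 4

The upper bound in (i) is Corollary 1 with $\epsilon=\delta=1/500$. For the lower bounds, draw $v$ uniformly from $\{\pm1\}^J$ and consider two families:
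$$\text{(I)}\quad R_{jk}=\tfrac8J\,\mathbb 1[v_j=v_k],\qquad\qquad\text{(II)}\quad R_{jk}=\tfrac8J\,\mathbb 1[v_k=1].$$
Family (I) is reciprocal and has two hidden communities. Family (II) has hidden spreaders and is used only for (iii).

**Outcomes.** Let $p(r)\in(0,1)$ solve $p=\phi(rp+10^{-4})$. The inverse function $r=(-\log(1-p)-10^{-4})/p$ has derivative at least $1/2$. So $p(r)$ is well defined, increasing and $2$-Lipschitz. Substitution gives $p(2)\ge0.79$, and $-\log(1-p)\ge p+p^2/2$ gives $p(1)\le0.015$.

For a feasible policy, put
$$s=1-x,\qquad\bar s=\langle\mathbf 1,s\rangle\ge\tfrac12,\qquad m=\langle v,s\rangle,\qquad a_\pm=(\bar s\pm m)/2 .$$
Then $f_j(x)=s_jp(8a_{v_j})$ in family (I), and $f_j(x)=s_jp(8a_+)$ in family (II).

**A good policy is correlated with $v$.** Since $8a_\pm\ge2-4|m|$, both families have $F(x)\ge0.395-4|m|$. If the fraction of positive signs lies in $[1/8,5/8]$, some feasible policy has $a_+=1/8$ and $a_-=3/8$. Its loss is at most $0.377$ in either family. By Hoeffding's inequality, $\mathbb E\inf F\le0.378$ for large $J$. The final policy of a successful learner must therefore have $\mathbb E|m|\ge1/600$.

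**Information required.** For fixed $s\in[0,1]^J$, the variable $\sqrt J\,m$ is $1$-sub-Gaussian, so $\mathbb Ee^{Jm^2/4}\le\sqrt2$. For any random $s$, the Donsker–Varadhan inequality then gives
$$\mathbb E[Jm^2]\le4I(v;s)+2.\tag{8}$$
Let $I_t$ be the mutual information between $v$ and the history after $t$ rounds, including the learner's random seed. By (8), success in $T$ rounds requires $I_T\ge c'J$ for an absolute constant $c'>0$.

**Information per round.** In (ii), the learner sees a number in $[0,1]$ plus noise of variance $1/J$. In (iii), it sees the known vector $s$ times an unknown number in $[0,1]$, plus standard Gaussian noise. In both cases the Gaussian channel bound gives $I_t-I_{t-1}\le\frac12\log(1+J)$. This proves (ii) and (iii).

Finally, consider decomposed feedback in family (I). Each entry of $f(x)$ is within $8|m|$ of the corresponding entry of $s\,p(4\bar s)$, a vector determined by the policy. Comparing with the Gaussian law centered at that vector gives
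$$I_t-I_{t-1}\le32\,\mathbb E[Jm_t^2],$$
where $m_t$ is the value of $m$ in round $t$.

If the policies are chosen in advance, then $\mathbb E[Jm_t^2]\le1$, which proves (iv). In general, (8) gives $I_t+\frac12\le129\,(I_{t-1}+\frac12)$. Thus $c'J\le I_T\le129^T$, which proves the lower bound in (i). ∎
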